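\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nL}{n_{\mathrm{learn}}}
\newcommand{\nR}{n_{\mathrm{ref}}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Learning versus Refutation in Noninteractive Local\\
Differential Privacy: Tight Bounds without the Class Size}
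\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov and Pitassi showed that the approximate $\gamma_2$ norm
$\Gamma$ of a concept class $\cC$ determines the sample complexity of agnostic
learning and refutation under non-interactive local differential privacy, up to
a factor $\log|\cC|$ in the sample size and a logarithmic factor in the
accuracy. We remove the logarithmic loss in accuracy and determine what $\Gamma$
implies when the size of the class is unrestricted. With public coins and at
constant accuracy, refutation takes $\Theta(\Gamma^2/\eps^2)$ samples and
learning takes $O(\Gamma^{10}/\eps^2)$ samples, even for infinite classes. We
construct classes for which the bound $\Gamma^{10}/\eps^2$ is tight. Thus, in the
worst case, the cost of learning is the fifth power of the cost of refutation.
Without public coins, neither task has any bound in terms of $\Gamma$ alone.
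\end{abstract}

\section{Introduction}

This paper compares two tasks associated with a concept class
$\cC\subseteq\oo^{\cU}$. In each, the input consists of independent samples from
an unknown distribution $\lambda$ on $\cU\times\oo$, and a hypothesis $h$ is
judged by its loss $L_\lambda(h)=\Pr_{(a,b)\sim\lambda}[h(a)\ne b]$.
\begin{itemize}
\item To \emph{$(\alpha,\beta)$-learn $\cC$ agnostically} is to output, with
probability at least $1-\beta$, some $h\in\oo^{\cU}$ with
$L_\lambda(h)\le\inf_{c\in\cC}L_\lambda(c)+\alpha$.
\item To \emph{$(\alpha,\beta)$-refute $\cC$ agnostically} \cite{Vad17,KL18} is
to accept if $L_\lambda(c)\le\frac12-\alpha$ for some $c\in\cC$, and to reject if
the labels are uniform and independent of the points, each with probability at
least $1-\beta$.
\end{itemize}
We consider both tasks under non-interactive local differential privacy (LDP)
\cite{KLNRS11}. Each sample belongs to a different user, who sends one
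$\eps$-differentially private message to a server.

Let $W$ be the concept matrix, with entries $w_{c,a}=c(a)$, and let
$\gamma_2(W,\alpha)$ be its approximate $\gamma_2$ norm. Building on work of
Edmonds, Nikolov and Ullman \cite{ENU20}, Edmonds, Nikolov and Pitassi
\cite[Theorem~1]{ENP22} proved the following upper and lower bounds for both
tasks:
\begin{equation}\label{eq:enp}
O\left(\frac{\gamma_2(W,\alpha)^2\log(|\cC|/\beta)}{\eps^2\alpha^2}\right)
\qquad\text{and}\qquad
\Omega\left(\frac{(\gamma_2(W,\alpha)-1)^2}{\eps^2\alpha^2}\right).
\end{equation}
The upper bound is for accuracy $2\alpha$, and the lower bound is for an accuracy
of order $\alpha/\log(1/\alpha)$. To our knowledge, these are the best general
bounds in the literature.

The factor $\log|\cC|$ is not bounded by any function of the norm. Point
functions, for example, have constant norm on a universe of any size. So the two
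bounds in \eqref{eq:enp} can be arbitrarily far apart, and for an infinite class
there is no upper bound. Our goal is to find the best bounds that depend on the
class through the norm alone, and with them the true relation between the two
tasks.

We allow \emph{public coins}: the server may choose the users' randomizers at
random before any message is sent. This is permitted in the models of
\cite{KLNRS11,DF19}, whereas the definition in \cite{ENP22} fixes the
randomizers. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:tight} hold
in both models. The upper bounds use public coins, and Theorem~\ref{thm:private}
shows that they have to.

We now state the results. After the preliminaries in Section~\ref{sec:prelim},
the general bounds are proved in Section~\ref{sec:general} and the separation in
Section~\ref{sec:sep}.

\subsection{Characterization without the class size}

Write $\nL(\alpha,\beta)$ and $\nR(\alpha,\beta)$ for the optimal sample
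complexities of the two tasks under non-interactive $\eps$-LDP.

\begin{theorem}\label{thm:main}
Let $\cC$ and $\cU$ be finite or countable, and let $\eps\in(0,1]$,
$\alpha\in(0,\frac12]$ and $\beta\in(0,\frac13]$. Then
\begin{align*}
\Omega\left(\frac{\gamma_2(W,2\alpha)^2\log(1/\beta)}{\eps^2\alpha^2}\right)
&\le \nR(\alpha,\beta)\le
O\left(\frac{\gamma_2(W,\alpha)^2\log(1/\beta)}{\eps^2\alpha^2}\right),\\
\Omega\left(\frac{(\gamma_2(W,4\alpha)-1)_+^2\log(1/\beta)}{\eps^2\alpha^2}\right)
&\le \nL(\alpha,\beta)\le
O\left(\frac{\gamma_2(W,\sqrt\alpha/8)^{10}\log(1/\beta)}{\eps^2\alpha^3}\right).
\end{align*}
All implied constants are absolute.
\end{theorem}

For refutation, both logarithmic losses of \eqref{eq:enp} are gone: the bounds
agree up to a constant factor in the sample size and a factor $2$ in the
accuracy. For learning, the theorem gives a polynomial characterization by the
norm alone. For a small class one can still use the upper bound of
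\eqref{eq:enp}.

The closest earlier upper bound for learning is due to Daniely and Feldman
\cite{DF19}. Using random projections, they learn in the realizable case with a
number of samples polynomial in the margin complexity. Their protocol needs
either interactive access to unlabeled data or a known marginal distribution.
Dagan and Feldman \cite{DF20} showed that large-margin learning can need
exponentially many samples without interaction. Our protocol also starts with a
random projection. It avoids interaction because an approximate factorization
gives scores that are close to $\pm1$, and this can be certified by a polynomial
of degree four. Polynomial surrogates for a loss have been used in this model
before, for example in \cite{ZMW17}.

\subsection{Optimality of the exponent}

The exponent $2$ in the lower bound for learning cannot be raised: parities have
norm $\Theta(\sqrt{|\cC|})$, so \eqref{eq:enp} is nearly tight for them. Our
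second theorem shows that the exponent $10$ in the upper bound cannot be lowered.

\begin{theorem}\label{thm:tight}
There is an absolute constant $\alpha_0\in(0,\frac1{256}]$ such that, for every
sufficiently large $N$ and every $\eps\in(0,1]$, some finite concept class
satisfies
\[
\gamma_2(W,\eta)=O(\sqrt N/\eta)\ \text{ for all }\eta\in(0,1),
\qquad\text{and}\qquad
\nL(\alpha_0,\tfrac13)=\Omega(N^5/\eps^2).
\]
\end{theorem}

Since $2\alpha\le\sqrt\alpha/8$ for $\alpha\le\frac1{256}$, the two theorems
immediately give the following form of the equivalence between learning and
refutation.

\begin{corollary}
Fix $\alpha\in(0,\alpha_0]$ and $\beta=\frac13$. Every class satisfies
\[
\eps^2\nR(4\alpha,\beta)=O\big(1+\eps^2\nL(\alpha,\beta)\big)
\qquad\text{and}\qquad
\eps^2\nL(\alpha,\beta)=O\big((\eps^2\nR(\alpha,\beta))^5\big).
\]
The second bound is attained by classes with arbitrarily large
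$\eps^2\nR(\alpha,\beta)$. Here the constants may depend on $\alpha$.
\end{corollary}

We first prove the lower bound of Theorem~\ref{thm:tight} for partial concepts,
by moment matching. We then turn the partial concepts into total ones without
making the norm much larger or the learning problem easier.

\subsection{Necessity of public coins}

\begin{theorem}\label{thm:private}
For every $n$ there is a finite class with $\gamma_2(W)\le7$ that no private-coin
non-interactive $1$-LDP protocol with $n$ users can
$(\frac1{100},\frac14)$-learn or $(\frac1{100},\frac14)$-refute agnostically.
\end{theorem}

By Theorem~\ref{thm:main}, a constant number of users suffices for these classes
with public coins. Polynomial savings from public coins were known for locally
private distribution testing \cite{ACFST21}. Theorem~\ref{thm:private} is proved
in Appendix~\ref{ap:private}.

\section{Preliminaries}\label{sec:prelim}

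Universes, classes and index sets of matrices are nonempty and at most countable.

\subsection{Norms}

For a real matrix $M$, the norm $\gamma_2(M)$ is the infimum of
$\sup_u\|R_u\|\cdot\sup_v\|A_v\|$ over Hilbert space vectors with
$m_{u,v}=\langle R_u,A_v\rangle$. The approximate norm $\gamma_2(M,\eta)$ is the
infimum of $\gamma_2(\widetilde M)$ over matrices $\widetilde M$ within $\eta$ of
$M$ in every entry.

The $\gamma_2$ norm bounds the absolute value of every entry, so
$\gamma_2(W,\eta)\ge1-\eta$. It does not increase when rows or columns are
deleted, repeated or negated. Taking tensor products of the vectors shows that it
is submultiplicative under entrywise products. We use Grothendieck's inequality
in the following form, which holds because Krivine's constant
$\pi/(2\ln(1+\sqrt2))$ is less than $2$.

\begin{lemma}[\cite{Kri79}]\label{lm:groth}
Let $\eta\ge0$ and $G>0$ satisfy $G\ge2\gamma_2(M,\eta)$. There is a random pair
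$(\psi,\phi)$ of $\oo$-valued functions, on the rows and the columns
respectively, such that $|m_{u,v}-G\,\E[\psi(u)\phi(v)]|\le\eta$ for all $u,v$.
\end{lemma}

\subsection{Differential privacy}

A randomizer $\cM$ is $\eps$-private if
$\Pr[\cM(x)\in S]\le e^\eps\Pr[\cM(x')\in S]$ for all labeled points $x,x'$ and
all events $S$. Fix a reference point $x_0$, and let $r_o(x)$ be the density of
$\cM(x)$ with respect to $\cM(x_0)$ at the message $o$. We call $r_o$ the
\emph{likelihood ratio}. We may assume that $r_o(x_0)=1$ and
$r_o(x)\le e^\eps r_o(x')$ for all $o,x,x'$.

An \emph{$\eps$-LDP protocol} draws a seed independently of the data. The seed
specifies $\eps$-private randomizers $\cM_1,\dots,\cM_n$, and user $i$ applies
$\cM_i$ to their sample with independent private randomness. The
\emph{transcript} consists of the seed and the messages, and the output is a
function of the transcript. In particular, all protocols are non-interactive, and
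they are private for every value of the seed. A protocol is \emph{private-coin}
if its randomizers do not depend on the seed. We write $\cT(\lambda^n)$ for the
law of the transcript on samples from $\lambda$.

For a real function $q$ on labeled points, let $q(\lambda)=\E_{x\sim\lambda}q(x)$.
The next lemma is the local factorization mechanism. We include a short proof.

\begin{lemma}[\cite{ENU20}]\label{lm:fact}
Let $Q$ be a finite set of queries whose matrix $(q(x))_{q,x}$ has $\gamma_2$
norm at most $\Gamma$, and let $0<\tau\le\Gamma$ and $\eps\le1$. An $\eps$-LDP
protocol with $O(\Gamma^2\log(2|Q|/\beta)/(\eps\tau)^2)$ users estimates every
$q(\lambda)$ with error less than $\tau$, with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Give each user an independent pair $(\psi,\phi)$ from Lemma~\ref{lm:groth}, with
$\eta=0$ and $G=2\Gamma$. The user sends $o=\phi(x)$ with probability
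$e^\eps/(1+e^\eps)$, and $o=-\phi(x)$ otherwise. Then
$G\psi(q)o/\tanh(\eps/2)$ has mean $q(\lambda)$ and absolute value
$O(\Gamma/\eps)$. Average over the users, and apply Hoeffding's inequality and a
union bound.
\end{proof}

\subsection{PAC learning}

We work with the correlation $\cor_\lambda(h)=\E_{(a,b)\sim\lambda}[b\,h(a)]$,
which makes sense for real-valued $h$. For $\oo$-valued $h$ it equals
$1-2L_\lambda(h)$. Thus a learner must achieve
$\cor_\lambda(h)\ge\sup_{c}\cor_\lambda(c)-2\alpha$, and a refuter must accept
when $\cor_\lambda(c)\ge2\alpha$ for some $c\in\cC$. As in \cite{ENP22}, the
hypothesis need not belong to $\cC$.

\section{Refutation versus Learning: General Bounds}\label{sec:general}

This section proves the four inequalities of Theorem~\ref{thm:main}, beginning
with the upper bounds. In each upper bound we may assume that the norm is finite.

\subsection{Upper bound for refutation}

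As in public-coin distribution testing \cite{ACFST21}, many users answer the same
random query. We do not know whether a random query has small correlation often
or large correlation rarely. We cover both cases by Levin's method of dividing
the work among scales \cite{Lev87}.

\begin{proof}[Proof of the upper bound on $\nR$]
Apply Lemma~\ref{lm:groth} to $W$ with $\eta=\alpha$ and
$G=2\gamma_2(W,\alpha)\ge1$, and set $\Delta=\alpha/G$. Let
$Z=|\cor_\lambda(\phi)|$. If the labels are random, then $Z=0$. If
$\cor_\lambda(c)\ge2\alpha$, then $G\,\E[\psi(c)\cor_\lambda(\phi)]\ge\alpha$,
and so $\E Z\ge\Delta$.

Let $i$ range over the integers $i\ge0$ for which
$\Delta_i:=2^{i-1}\Delta\le1$. We have
$Z\le\Delta/2+\sum_i2\Delta_i\mathbf 1[Z\ge\Delta_i]$. Hence $\E Z\ge\Delta$
implies $\sum_i2^i\Pr[Z\ge\Delta_i]\ge\frac12$, and then some $i$ satisfies
\begin{equation}\label{eq:scale}
\Pr[Z\ge\Delta_i]\ge3^{-i}/6.
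\end{equation}

For each $i$, the protocol draws $18\cdot3^i$ independent copies of $\phi$. With
a separate group of users for each copy, it estimates $\cor_\lambda(\phi)$ with
error less than $\Delta_i/2$ and failure probability $6^{-i}/360$. It accepts if
an estimate at some scale $i$ has absolute value at least $\Delta_i/2$.

All estimates are accurate except with probability $0.1$. If they are accurate
and the labels are random, the protocol rejects. Under \eqref{eq:scale}, some
copy at scale $i$ has $Z\ge\Delta_i$ except with probability $e^{-3}<0.05$, and
then accurate estimates lead to acceptance. By Lemma~\ref{lm:fact} with $|Q|=1$,
the number of users is
\[
\sum_iO\left(\frac{3^i(i+1)}{\eps^2\,4^i\Delta^2}\right)
=O\left(\frac{G^2}{\eps^2\alpha^2}\right).
\]
Take the majority of $O(\log(1/\beta))$ independent parallel runs.
\end{proof}

\subsection{Upper bound for learning}

We replace $\cC$ by a random finite family of real-valued scores, one of which is
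close to a nearly optimal concept. Other scores may correlate well with the
labels merely because they take values far outside $[-1,1]$. To exclude them, we
maximize the surrogate
\[
\Lambda(t,b)=b\cdot\frac{3t-t^3}{2}-(t^2-1)^2 .
\]
We use the convention $\sign(0)=1$.

\begin{lemma}\label{lm:surrogate}
For $t\in\mathbb R$, $b,c\in\oo$ and $e=|t-c|$,
\[
bc-\left(\tfrac{11}2e^2+\tfrac92e^3+e^4\right)\le\Lambda(t,b)\le b\sign(t).
\]
\end{lemma}

\begin{proof}
The polynomial $p(t)=(3t-t^3)/2$ is odd, and $1-p(t)=(t-1)^2(t+2)/2$. For $t\ge0$
we have $(t+2)/2\le(t+1)^2$. Therefore $|p(t)-\sign(t)|\le(t^2-1)^2$ for all $t$,
which gives the upper bound. The lower bound follows from
$|p(t)-c|\le e^2(3+e)/2$ and $(t^2-1)^2\le e^2(2+e)^2$.
\end{proof}

\begin{proof}[Proof of the upper bound on $\nL$]
Apply Lemma~\ref{lm:groth} to $W$ with $\eta=\sqrt\alpha/8$ and
$G=2\gamma_2(W,\eta)\ge1$. The seed contains independent copies
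$(\psi_j,\phi_j)$, $j\in[m]$, where $m=\lceil C G^2\log(2/\beta)/\alpha\rceil$
for a large constant $C$. For $s\in\oo^m$, define
\[
t_s(a)=\frac Gm\sum_{j=1}^ms_j\phi_j(a),\qquad q_s(a,b)=\Lambda(t_s(a),b).
\]
The protocol estimates all $2^m$ values $q_s(\lambda)$ within $\alpha/2$, with
failure probability $\beta/2$. It outputs $h=\sign(t_{\hat s})$, where $\hat s$
has the largest estimate.

The matrix $(t_s(a))_{s,a}$ has $\gamma_2$ norm at most $G$. By
submultiplicativity and the triangle inequality, the matrix of the queries $q_s$
has norm at most $6G^4$. Lemma~\ref{lm:fact} therefore needs
\[
O\left(\frac{G^8(m+\log(1/\beta))}{\eps^2\alpha^2}\right)
=O\left(\frac{G^{10}\log(1/\beta)}{\eps^2\alpha^3}\right)
\]
users.

For accuracy, fix $c\in\cC$ whose correlation is within $\alpha/4$ of the
supremum. Let $s^*_j=\psi_j(c)$ and $\tilde c(a)=G\,\E[\psi(c)\phi(a)]$, and put
$Z=\|t_{s^*}-\tilde c\|_{L_4(\lambda)}$. For each $a$, the difference
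$t_{s^*}(a)-\tilde c(a)$ is a sum of $m$ independent centered variables bounded
by $2G/m$. Its fourth moment is at most $48G^4/m^2$, so $\E Z\le3G/\sqrt m$.
Changing one pair $(\psi_j,\phi_j)$ changes $Z$ by at most $2G/m$. By McDiarmid's
inequality, with probability at least $1-\beta/2$,
\[
Z\le\frac{G}{\sqrt m}\left(3+\sqrt{2\ln(2/\beta)}\right)\le\frac{\sqrt\alpha}8 .
\]
In that case $\|t_{s^*}-c\|_{L_4(\lambda)}\le\sqrt\alpha/4$. The second, third
and fourth moments of $|t_{s^*}-c|$ are then at most $\alpha/16$. If the
estimates are also accurate, Lemma~\ref{lm:surrogate} gives
\[
\cor_\lambda(h)\ge q_{\hat s}(\lambda)\ge q_{s^*}(\lambda)-\alpha
\ge\cor_\lambda(c)-\tfrac{27}{16}\alpha
\ge\sup_{c'\in\cC}\cor_\lambda(c')-2\alpha.\qedhere
\]
\end{proof}

\subsection{KL-divergence bound}

The lower bounds use the information inequality of \cite{DJW18,ENU20}. We need a
version in which one random query serves all pairs of distributions.

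\begin{lemma}\label{lm:kl}
For every $\eps$-LDP protocol with $n$ users and $\eps\le2$, there is a random
query $q$ with values in $[-1,1]$ such that, for all $\lambda$ and $\mu$,
\[
\KL(\cT(\lambda^n)\,\|\,\cT(\mu^n))\le O(n\eps^2)\cdot\E_q(q(\lambda)-q(\mu))^2 .
\]
\end{lemma}

\begin{proof}
Fix the seed and a user $i$. Let $q_o=(r_o-1)/(e^\eps-1)$, where $r_o$ is the
likelihood ratio of $\cM_i$. Then $|q_o|\le1$. The divergence between the two
laws of this user's message is at most their $\chi^2$-divergence, which is
\[
\E_{o\sim\cM_i(x_0)}\frac{(r_o(\lambda)-r_o(\mu))^2}{r_o(\mu)}
\le e^\eps(e^\eps-1)^2\,\E_{o\sim\cM_i(x_0)}(q_o(\lambda)-q_o(\mu))^2 .
\]
Given the seed, the messages are independent, so the divergences add. Take
$q=q_o$ for a random seed, a uniform $i\in[n]$, and $o\sim\cM_i(x_0)$.
\end{proof}

\subsection{Duality and lower bound derivation}

The factor $\log(1/\alpha)$ in \cite{ENU20,ENP22} comes from binning the rows of
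a dual solution. We avoid this step by reading the column vectors of a
factorization from the protocol, and then applying duality to one row at a time.
The use of differences of concepts and of flipped labels follows \cite{ENP22}.

\begin{lemma}\label{lm:dual}
Let $(A_a)_{a\in\cU}$ lie in the unit ball of a Hilbert space $H$, and write
$Av=\sum_av(a)A_a$. Let $f:\cU\to\mathbb R$ be bounded, and let $\tau,\rho>0$.
Suppose that $\|Av\|\ge\rho$ whenever $\|v\|_1\le1$ and $\langle f,v\rangle>\tau$.
Then some $R\in H$ satisfies $\|R\|\le\tau/\rho$ and
$|f(a)-\langle R,A_a\rangle|\le\tau$ for all $a$.
\end{lemma}

\begin{proof}
Give $\ell_1(\cU)\times H$ the norm $\max\{\|v\|_1,\|w\|/\rho\}$. By hypothesis,
the functional $(v,Av)\mapsto\langle f,v\rangle$ has norm at most $\tau$ on the
graph of $A$. The Hahn--Banach theorem extends it to a functional
$(v,w)\mapsto\langle e,v\rangle+\langle R,w\rangle$ with
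$\|e\|_\infty+\rho\|R\|\le\tau$. Taking $v$ to be the indicator of $a$ gives
$f(a)=e(a)+\langle R,A_a\rangle$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Given a protocol with $n$ users, take $q$ from Lemma~\ref{lm:kl}. The random
variables $A_a=(q(a,1)-q(a,-1))/2$ lie in the unit ball of $L_2$. For
$\|v\|_1\le1$, choose a probability distribution $\pi\ge|v|$ on $\cU$, and set
\[
\lambda_s(a,b)=\tfrac12\big(\pi(a)+s\,b\,v(a)\big),\qquad s\in\{-1,0,1\}.
\]
Then $\cor_{\lambda_s}(h)=s\langle h,v\rangle$ and
$q(\lambda_1)-q(\lambda_s)=(1-s)Av$.

Suppose that some event of the transcript has probability at least $1-\beta$
under $\lambda_1$, and at most $\beta$ under $\lambda_0$ or $\lambda_{-1}$. The
corresponding divergence is at least
$(1-2\beta)\ln\frac{1-\beta}\beta=\Omega(\log(1/\beta))$. By Lemma~\ref{lm:kl},
$\|Av\|\ge\rho$, where $\rho^2=\Theta(\log(1/\beta)/(n\eps^2))$ does not depend
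on $v$.

For a refuter, acceptance is such an event whenever
$\langle c,v\rangle>2\alpha$ for some $c\in\cC$, since $\lambda_0$ has random
labels. Applying Lemma~\ref{lm:dual} to each $f=c$ gives
$\gamma_2(W,2\alpha)\le2\alpha/\rho$.

For a learner, fix $c_0\in\cC$ and suppose $\langle c-c_0,v\rangle>4\alpha$. A
correct output for $\lambda_1$ has
$\langle h,v\rangle\ge\langle c,v\rangle-2\alpha$. A correct output for
$\lambda_{-1}$ has $\langle h,v\rangle\le\langle c_0,v\rangle+2\alpha$. No $h$
satisfies both, so again $\|Av\|\ge\rho$. Apply Lemma~\ref{lm:dual} to each
$f=c-c_0$, and add back the matrix with all rows equal to $c_0$, which has norm
$1$. This gives $\gamma_2(W,4\alpha)\le4\alpha/\rho+1$. In both cases, solving
for $n$ finishes the proof.
\end{proof}

\section{Refutation versus Learning: Separation}\label{sec:sep}

This section proves Theorem~\ref{thm:tight}. With $G^2\approx N$, our learner
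pays a factor $N^4$ for a surrogate of degree four, and a factor $N$ for the
length of the vector $s$. We show that both costs are necessary. In the hard
instances, the learner has to acquire $\Omega(N)$ bits about a hidden string, and
each message carries $O(\eps^2/N^4)$ bits about it.

\subsection{Moment matching}

The starting point is one fixed distribution. It has visible bits $y$, hidden
bits $z$, and a label $b$. The hidden bits are needed to predict the label well,
but they look uniform to a test that reads the label and three coordinates.
Moment matching was also used for non-interactive lower bounds in \cite{DF20}.

Let $k=1196$, $J_0=\{1,\dots,44\}$ and $J_1=[k]\setminus J_0$, so that
$|J_1|=1152$. For $y\in\oo^k$ and $z\in\oo^{J_1}$, define
\[
F(y,z)=\frac14\sum_{j\in J_0}y_j+\frac1{48}\sum_{j\in J_1}\frac{1+y_j}2\,z_j .
\]
Note that $|F|\le35$. We write $y_I=\prod_{j\in I}y_j$, and similarly $z_J$.

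\begin{lemma}\label{lm:gadget}
There are a distribution of $(y,z,b)$, with $b\in\oo$, and a constant
$\delta\in(0,10^{-4})$ such that:
\begin{enumerate}
\item $F(y,z)\in\oo$ with probability one;
\item $\E[y_Iz_J]=\E[b\,y_Iz_J]=0$ whenever $J\ne\emptyset$ and $|I\cup J|\le3$;
\item $\E\big|\E[b\mid y]\big|=\kappa-\delta$, where $\kappa=\E[b\,F(y,z)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose the values $u$ and $g$ of the two sums in $F$, then the label,
and finally the bits.

\emph{The sums.} Let $\xi=10^{-4}$. Draw $v$ uniformly from
$\{\frac14,\frac12\}$. Given $v$, let $r$ take each of the values
$-10,-4,2,6,12$ with probability $\xi$, the value $\frac12$ with probability
$1176\xi$, the value $1$ with probability $v-594\xi$, and the value $0$
otherwise. Then
\[
\E[r\mid v]=(6+588-594)\xi+v=v,\qquad \E[r^2\mid v]=(300+294-594)\xi+v=v.
\]
Draw an independent uniform sign $t$, and put $g=tr$ and $u=t-g$. Given $v$, the
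pair $(u,g)$ is symmetric under negation, and
\begin{equation}\label{eq:even}
\E[gu\mid v]=0,\qquad\E[g^2-v\mid v]=0 .
\end{equation}

\emph{The label.} Define $\omega$ by the table
\[
\begin{array}{c|rrrrrr}
u&5&5&11&11&1&1\\
g&-4&-6&-10&-12&0&-2\\\hline
\omega(u,g)&11&11&-1&-1&44&-44
\end{array}
\]
together with $\omega(-u,-g)=-\omega(u,g)$, and $\omega=0$ elsewhere. Summing
over the six columns gives
\begin{equation}\label{eq:odd}
\begin{aligned}
\textstyle\sum\omega g&=-110+22+88=0,&
\textstyle\sum\omega gu^2&=-2750+2662+88=0,\\
\textstyle\sum\omega g^2u&=2860-2684-176=0,&
\textstyle\sum\omega g^3&=-3080+2728+352=0 .
\end{aligned}
\end{equation}
Let $\chi(\frac14)=2$, $\chi(\frac12)=-1$ and $\xi'=\xi/352$. Choose the label so
that
\[
\Pr[v,u,g]\cdot\E[b\mid v,u,g]=\xi'\chi(v)\,\omega(u,g).
\]
This is possible because every triple $(v,u,g)$ with $\omega(u,g)\ne0$ has
probability at least $\xi/4=88\xi'$. From the table,
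\begin{equation}\label{eq:gap}
\E[b(u+g)]=(2-1)\cdot2\cdot88\,\xi'=176\xi',\qquad
\E\big|\E[b\mid u,v]\big|=(2+1)\cdot2\cdot(22+2)\,\xi'=144\xi'.
\end{equation}

We claim that $\E[P]=\E[bP]=0$ for every $P$ in the two lists
\begin{equation}\label{eq:list}
gu,\ \ guv,\ \ g^2-v,\ \ (g^2-v)v
\qquad\text{and}\qquad
g,\ \ gv,\ \ gv^2,\ \ gu^2,\ \ (g^2-v)u,\ \ g^3 .
\end{equation}
The first list is even in $(u,g)$. There $\E[P]=0$ by \eqref{eq:even}, and
$\E[bP]=0$ because $\omega$ is odd. The second list is odd in $(u,g)$. There
$\E[P]=0$ by symmetry, and $\E[bP]=0$ by \eqref{eq:odd} and
$\sum_v\chi(v)v=0$.

\emph{The bits.} Write $e_j=(1+y_j)/2$ for $j\in J_1$, and set $M=48^2v$ and
$S=48g$. Given $(v,u,g,b)$, draw $(y,z)$ uniformly subject to
\[
\sum_{j\in J_0}y_j=4u,\qquad\sum_{j\in J_1}e_j=M,\qquad\sum_{j\in J_1}e_jz_j=S .
\]
These constraints are feasible: $4u$, $M$ and $S$ are even integers,
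$|4u|\le44$, and $|S|\le576\le M\le1152$. Now $F(y,z)=u+g=t$, which is property~1.
The vector $y$ determines $(u,v)$, and given $(u,v)$ it is independent of $b$. So
\eqref{eq:gap} gives property~3 with $\delta=32\xi'$.

For property~2, expand $y_Iz_J$ into monomials $y_{I_0}e_{I_1}z_J$, where
$I_0=I\cap J_0$ and $I_1\subseteq I\cap J_1$. When $e_j=0$, the bit $z_j$ is
uniform and independent of everything else. Hence adding $J$ to $I_1$ changes
neither expectation. We may thus assume $J\subseteq I_1$ and
$|I_0|+|I_1|\le3$. Put $p=|J|$ and $s=|I_1|$, and condition on $(v,u,g,b)$. The
coordinates in $J_0$ are then independent of those in $J_1$, and each of the two
blocks is exchangeable. Averaging over ordered $s$-tuples of distinct indices
shows that the conditional mean of $e_{I_1}z_J$ is a constant times
\[
K_p\prod_{i=p}^{s-1}(M-i),\qquad\text{where}\quad
K_1=S,\quad K_2=S^2-M,\quad K_3=S^3-(3M-2)S .
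\]
In the same way, the conditional mean of $y_{I_0}$ is a polynomial in $u$ of
degree at most $|I_0|$. Their product is $K_p$ times a polynomial in $(u,v)$ of
degree at most $3-p$. It therefore lies in the span of \eqref{eq:list}, and
property~2 follows.
\end{proof}

\subsection{Warm-up: partial concepts}

Let $\Theta$ be the set of pairs $\theta=(\sigma,\tau)$ with
$\sigma\in\oo^{[k]\times[N]}$ and $\tau\in\oo^{J_1\times[N]}$. For $i\in[N]^k$,
write $\sigma[i]=(\sigma_{j,i_j})_{j\in[k]}$ and
$\tau[i]=(\tau_{j,i_j})_{j\in J_1}$. On the universe
$\cV=[N]^k\times\oo^k\times\oo^{J_1}$, define
\[
F_\theta(i,y',z')=F(y'\sigma[i],\,z'\tau[i]),
\]
where products of vectors are coordinatewise. This is a sum of $k$ terms bounded
by $1$. The $j$th term reads only the $j$th coordinates of $i$, $y'$ and $z'$,
which together take at most $4N$ values. Hence
\begin{equation}\label{eq:basenorm}
\gamma_2\big((F_\theta(a))_{\theta\in\Theta,\,a\in\cV}\big)\le2k\sqrt N .
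\end{equation}

Let $\lambda_\theta$ be the law of $\big((i,y\sigma[i],z\tau[i]),b\big)$, where
$i$ is uniform and $(y,z,b)$ is drawn independently from Lemma~\ref{lm:gadget}.
Then $\cor_{\lambda_\theta}(F_\theta)=\kappa$. The function $F_\theta$ is
$\oo$-valued on the support of $\lambda_\theta$, but not on all of $\cV$. In this
sense it is a partial concept. The variance computation in the next proof is of
the kind used for planted constraint satisfaction problems in \cite{FPV15}.

\begin{lemma}\label{lm:base}
Let $N$ be sufficiently large, let $\eps\le2$, and let $\theta$ be uniform in
$\Theta$. Suppose that an $\eps$-LDP protocol, given $n$ samples from
$\lambda_\theta$, outputs $h:\cV\to[-1,1]$ with
$\Pr[\cor_{\lambda_\theta}(h)\ge\kappa-\delta/2]\ge\frac12$. Then
$n=\Omega(N^5/\eps^2)$.
\end{lemma}

\begin{proof}
Let $\mu_\sigma=\E_\tau\lambda_{(\sigma,\tau)}$. Under $\mu_\sigma$, the vector
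$z'$ is uniform and independent of the rest of the sample. Expand a query $q$
with $|q|\le1$ as $\sum_{I,J,e}\hat q_{I,J,e}(i)\,y'_Iz'_Jb^e$, where
$e\in\{0,1\}$ and $|\hat q_{I,J,e}|\le1$. Then
\[
q(\lambda_\theta)-q(\mu_\sigma)=\sum_{I,\,J\ne\emptyset,\,e}\E[y_Iz_Jb^e]\cdot
\E_i\big[\hat q_{I,J,e}(i)\,\sigma[i]_I\,\tau[i]_J\big].
\]
By Lemma~\ref{lm:gadget}, only terms with $|I\cup J|\ge4$ remain. Distinct
restrictions of $i$ to $I\cup J$ give distinct characters
$\sigma[i]_I\tau[i]_J$ of $\theta$. So each expectation over $i$ is a combination
of $N^{|I\cup J|}$ orthonormal functions of $\theta$, with coefficients at most
$N^{-|I\cup J|}$ in absolute value. Its second moment is at most $N^{-4}$. The
number of terms is an absolute constant, and therefore
\begin{equation}\label{eq:var}
\E_\theta\big(q(\lambda_\theta)-q(\mu_\sigma)\big)^2=O(N^{-4}).
\end{equation}

Compare two joint laws of $\theta$ and the transcript. In the first, the samples
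come from $\lambda_\theta$, and in the second they come from $\mu_\sigma$. By
Lemma~\ref{lm:kl} and \eqref{eq:var}, the divergence of the first from the second
is $O(n\eps^2/N^4)$.

Under the second law, $\tau$ is independent of $(\sigma,h)$. For fixed
$(\sigma,h)$,
\[
\E_\tau\cor_{\lambda_\theta}(h)=\cor_{\mu_\sigma}(h)
\le\E\big|\E[b\mid y]\big|=\kappa-\delta .
\]
Flipping one of the at most $kN$ bits of $\tau$ changes
$\cor_{\lambda_\theta}(h)$ by at most $2/N$. By McDiarmid's inequality, the event
$\cor_{\lambda_\theta}(h)\ge\kappa-\delta/2$ has probability at most
$\exp(-\delta^2N/(8k))$. Under the first law it has probability at least
$\frac12$. The divergence is therefore at least
$\delta^2N/(16k)-\ln2=\Omega(N)$.
\end{proof}

\subsection{Total concepts and hard distributions}

Rounding $F_\theta$ to signs could destroy \eqref{eq:basenorm}. Instead, we place
many copies of the partial concepts on the lines of a grid, and delete each point
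at which some copy might fail to be a sign. Each remaining point lies on many
lines. This prevents it from revealing which line generated the data.

Let $R\ge2$ and $d$ be integers. A \emph{line in direction $j$} of the grid
$[d]^R$ is obtained by fixing all coordinates except the $j$th. Let $\cL_j$ be the
set of these lines, identified with $[d]^{[R]\setminus\{j\}}$, and let
$\ell_j(T)\in\cL_j$ be the line through $T$. Each line $\ell$ receives a
parameter $\theta(\ell)\in\Theta$, chosen below.

Let $\lambda_\theta(a)$ be the marginal probability of $a\in\cV$. Its average
over $\theta$ is $1/|\cV|$. Set
\[
\rho_a(\theta)=|\cV|\,\lambda_\theta(a),\qquad\rho_a(\ell)=\rho_a(\theta(\ell)).
\]
Then $\E_\theta\rho_a(\theta)=1$ and $0\le\rho_a\le|\Theta|$.

\begin{definition}\label{def:class}
Let $\cU$ be the set of pairs $(T,a)\in[d]^R\times\cV$ such that $\rho_a(\ell)>0$
for every line $\ell\ni T$. The class $\cC$ has a concept for each line $\ell$,
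given by
\[
c_\ell(T,a)=\begin{cases}F_{\theta(\ell)}(a)&\text{if }T\in\ell,\\
-1&\text{otherwise.}\end{cases}
\]
\end{definition}

By property~1 of Lemma~\ref{lm:gadget}, every $c_\ell$ is $\oo$-valued on all of
$\cU$.

\begin{lemma}\label{lm:norm}
The concept matrix of $\cC$ satisfies $\gamma_2(W,\eta)=O(\sqrt N/\eta)$ for all
$\eta\in(0,1)$, with a constant independent of $R$, $d$ and the parameters
$\theta(\ell)$.
\end{lemma}

\begin{proof}
Write a line as a string with the symbol $*$ in its free coordinate. Its Hamming
distance $D(\ell,T)$ from a grid point is $1$ if $T\in\ell$, and at least $2$
otherwise. Let $s=\eta/36$. Assign to the symbols in $[d]\cup\{*\}$ unit vectors
with pairwise inner products $s$. Their tensor products show that the matrix
$(s^{D(\ell,T)})$ has $\gamma_2$ norm at most $1$. Since $|F|\le35$, the matrix
with entries
\[
s^{D(\ell,T)-1}\big(F_{\theta(\ell)}(a)+1\big)-1
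\]
is within $\eta$ of $W$. By \eqref{eq:basenorm}, its norm is at most
$(2k\sqrt N+1)/s+1$.
\end{proof}

For the rest of this section, $o(1)$ refers to $d\to\infty$ with all other
parameters fixed. A \emph{cylinder intersection} in $\cL_j$ is a set
$\bigcap_{i\ne j}S_i$, where membership in $S_i\subseteq\cL_j$ does not depend on
coordinate $i$. The intersection of two such sets is again one.

\begin{lemma}\label{lm:random}
The parameters $\theta(\ell)$ can be chosen so that the following hold uniformly.
\begin{enumerate}
\item For every line $\ell$ and every $a\in\cV$,
\[
Z_a(\ell):=\frac1d\sum_{T\in\ell}\ \prod_{\ell'\ni T,\ \ell'\ne\ell}\rho_a(\ell')=1+o(1).
\]
\item For every $j$, every $\theta\in\Theta$ and every cylinder intersection
$S\subseteq\cL_j$, a uniform $\ell\in\cL_j$ satisfies
$\Pr[\ell\in S,\ \theta(\ell)=\theta]=\Pr[\ell\in S]/|\Theta|+o(1)$.
\end{enumerate}
\end{lemma}

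\begin{proof}
Choose the parameters independently and uniformly. The $d$ products in
$Z_a(\ell)$ involve disjoint sets of lines. They are therefore independent, and
each has mean $1$ and is at most $|\Theta|^R$. By Hoeffding's inequality, a
deviation of $d^{-1/4}$ has probability $\exp(-\Omega(\sqrt d))$, while there are
only polynomially many lines. In the second statement, a deviation of $d^{-1/4}$
has probability at most $2\exp(-2d^{R-3/2})$, while there are at most
$2^{Rd^{R-2}}$ cylinder intersections. A union bound proves both statements.
\end{proof}

Fix such a choice. For each line $\ell$, we define a hard distribution
$\lambda_\ell$ on $\cU\times\oo$. Draw $(a,b)\sim\lambda_{\theta(\ell)}$. Then draw
$T\in\ell$ with probability
\[
\frac1{d\,Z_a(\ell)}\prod_{\ell'\ni T,\ \ell'\ne\ell}\rho_a(\ell'),
\]
and return $((T,a),b)$. The point $(T,a)$ lies in $\cU$, the grid point $T$ is
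independent of $b$ given $a$, and $\cor_{\lambda_\ell}(c_\ell)=\kappa$.

\subsection{Lower bound derivation}

A learner for $\cC$ knows all the parameters $\theta(\ell)$, and both its
randomizers and its hypothesis may read $T$. The next lemma shows that this is
worth little more than a public seed independent of $\theta(\ell)$. Its proof
uses the weak regularity method of Frieze and Kannan \cite{FK99}.

For a function $f$ on $\cU$ and $\rho_a(\ell)>0$, let $\bar f(\ell,a)$ be the
conditional mean of $f(T,a)$ given $a$ under $\lambda_\ell$.

\begin{lemma}\label{lm:reg}
Fix $N$, $R$ and $K$, and let $d$ be sufficiently large. For every
$f:\cU\to[0,1]^K$ there are a partition of the lines and, for each part $B$, a
function $f_B$ from $\cV$ to the convex hull of $f(\cU)$, with the following
properties. Let $\ell$ be a uniformly random line and $B(\ell)$ its part.
\begin{enumerate}
\item The pair $(B(\ell),\theta(\ell))$ is within total variation distance
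$0.01$ of $(B(\ell),\theta)$, where $\theta$ is uniform and independent of $\ell$.
\item The error
$\Delta(\ell)=\E_{a\sim\lambda_{\theta(\ell)}}\|\bar f(\ell,a)-f_{B(\ell)}(a)\|_1$
satisfies $\E\,\Delta(\ell)\le K\sqrt{6/R}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in\cV$, define a measure on the grid by
$\nu_a(T)=d^{-R}\prod_{j}\rho_a(\ell_j(T))$. It is supported on those $T$ with
$(T,a)\in\cU$. A line has mass
\begin{equation}\label{eq:mass}
\nu_a(\ell)=d^{-(R-1)}\rho_a(\ell)Z_a(\ell),
\end{equation}
and $\bar f(\ell,a)$ is the $\nu_a$-average of $f(\cdot,a)$ on $\ell$. By
Lemma~\ref{lm:random}, the total mass is $1+o(1)\le2$. We identify sets of lines
in $\cL_j$ with their unions, and functions on $\cL_j$ with functions on the
grid.

\emph{The partition.} We partition each $\cL_j$ separately. Given a partition,
let $f_B(a)$ be the $\nu_a$-average of $f(\cdot,a)$ on $B$. If $\nu_a(B)=0$, let
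it be any value of $f$. For $\ell\in\cL_j$, put
$u_{j,a}(\ell)=\bar f(\ell,a)-f_{B(\ell)}(a)$, with $u_{j,a}(\ell)=0$ when
$\rho_a(\ell)=0$. Let $\zeta=1/(2R^2(2|\Theta|)^R)$.

Start from the trivial partition. As long as some $a$ and some cylinder
intersection $S$ satisfy $\|\int_Su_{j,a}\,d\nu_a\|_\infty>\zeta$, split all
parts by $S$. By Cauchy--Schwarz and Pythagoras, each step raises the energy
$\sum_a\int\|f_{B(\ell_j(T))}(a)\|_2^2\,d\nu_a(T)$ by at least $\zeta^2/2$. The
energy never exceeds $2K|\cV|$. So the number of steps is bounded independently
of $d$ and $f$.

By inclusion--exclusion, the indicator of each part is a signed sum of boundedly
many indicators of cylinder intersections. The number of parts is also bounded.
Property~1 now follows from the second statement of Lemma~\ref{lm:random}.

\emph{Errors in different directions are nearly orthogonal.} Fix $a$ and one of
the $K$ coordinates. Write $f$ and $u_j$ for that coordinate of $f(\cdot,a)$ and
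$u_{j,a}$. The stopping rule, \eqref{eq:mass} and $Z_a=1+o(1)$ give
\begin{equation}\label{eq:cut}
\big|\E_{\ell\in\cL_j}[\mathbf 1_S(\ell)\rho_a(\ell)u_j(\ell)]\big|\le2\zeta
\qquad\text{for every cylinder intersection }S\subseteq\cL_j .
\end{equation}
For $j'\ne j$ and a uniform grid point $T$,
\[
\int u_ju_{j'}\,d\nu_a=\E_T\Big[(\rho_au_j)(\ell_j(T))\prod_{i\ne j}g_i(T)\Big],
\]
where $g_{j'}(T)=(\rho_au_{j'})(\ell_{j'}(T))$, and $g_i(T)=\rho_a(\ell_i(T))$ for
the other $i$. Each $g_i$ does not depend on $T_i$, and can be written as
\[
g_i=\int_0^{|\Theta|}\big(\mathbf 1[g_i>s]-\mathbf 1[g_i<-s]\big)\,ds .
\]
For fixed $T_j$, the product of the $g_i$ is thus a signed mixture of indicators
of cylinder intersections in $\cL_j$, of total weight at most $(2|\Theta|)^R$. By
\eqref{eq:cut}, $|\int u_ju_{j'}\,d\nu_a|\le R^{-2}$.

\emph{The average error is small.} The function $u_j$ is a difference of two
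nested conditional averages of $f$, so $\int fu_j\,d\nu_a=\int u_j^2\,d\nu_a$.
With $\Sigma=\sum_j\int u_j^2\,d\nu_a$, Cauchy--Schwarz gives
\[
\Sigma^2=\Big(\int f\sum_ju_j\,d\nu_a\Big)^2
\le2\int\Big(\sum_ju_j\Big)^2d\nu_a\le2(\Sigma+1).
\]
Hence $\Sigma\le3$. When $\ell$ is uniform and $a\sim\lambda_{\theta(\ell)}$, the
pair $(\ell,a)$ has probability
\[
\frac{\rho_a(\ell)}{R\,d^{R-1}|\cV|}\le\frac{2\nu_a(\ell)}{R\,|\cV|}.
\]
So each coordinate of $\bar f(\ell,a)-f_{B(\ell)}(a)$ has second moment at most
$6/R$, which gives property~2.
\end{proof}

To describe a protocol by a vector of bounded length, we need a bounded number of
messages. The following lemma is the minimal random coding reduction of
\cite{SCBKT22}. See Appendix~\ref{ap:mrc} for a proof.

\begin{lemma}\label{lm:mrc}
For every $\eps$-LDP protocol with $n$ users and $\eps\le1$, there is a
$2\eps$-LDP protocol with $n$ users and messages in $[m]$, where $m=(200n)^2$,
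whose output on every input is within total variation distance $0.01$ of the
original output.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\alpha_0=\delta/8$. Choose $n=\Theta(N^5/\eps^2)$ so small that no
$2\eps$-LDP protocol with $n$ users meets the guarantee in Lemma~\ref{lm:base}.
Put $m=(200n)^2$ and $K=2nm+m^n$. Choose $R$ with $K\sqrt{6/R}\le\delta/1000$, and
then choose $d$ large enough for Lemma~\ref{lm:reg}. Let $\cC$ be the class of
Definition~\ref{def:class}. Lemma~\ref{lm:norm} gives the required bound on its
norm.

Suppose that an $\eps$-LDP protocol with $n$ users $(\alpha_0,\frac13)$-learns
$\cC$. Apply Lemma~\ref{lm:mrc}, and fix the seed by averaging. We obtain
$2\eps$-private randomizers $\cM_1,\dots,\cM_n$ and hypotheses
$(h_O)_{O\in[m]^n}$ with the following property. For a uniform line $\ell$, and
messages $O$ generated from $\lambda_\ell$,
\begin{equation}\label{eq:success}
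\Pr[\cor_{\lambda_\ell}(h_O)\ge\kappa-\delta/4]\ge0.65 .
\end{equation}
Let $f(T,a)\in[0,1]^K$ list the numbers $\Pr[\cM_i((T,a),b)=o]$ for all $i,b,o$,
and the numbers $(1+h_O(T,a))/2$ for all $O$. Apply Lemma~\ref{lm:reg} to $f$.

For each part $B$, the coordinates of $f_B$ describe in the same way $n$
randomizers on $\cV\times\oo$ and hypotheses $h_{B,O}:\cV\to[-1,1]$. Each message
distribution of the $i$th new randomizer is a mixture of message distributions of
$\cM_i$. Any two such mixtures are within a factor $e^{2\eps}$ of each other. We
therefore have a $2\eps$-LDP protocol on $\cV$, whose seed $B$ is distributed as
$B(\ell)$.

First run this protocol with seed $B(\ell)$ on samples from
$\lambda_{\theta(\ell)}$, and compare it with the run in \eqref{eq:success}. In
that run, $T$ is independent of $b$ given $a$. Its message probabilities and
correlations are thus given by the same formulas as in the new run, with
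$\bar f(\ell,a)$ in place of $f_{B(\ell)}(a)$. It follows that, given $\ell$, the
two laws of $O$ are within total variation distance $\Delta(\ell)$, and that
\[
\big|\cor_{\lambda_\ell}(h_O)-\cor_{\lambda_{\theta(\ell)}}(h_{B(\ell),O})\big|
\le2\Delta(\ell)\qquad\text{for every }O.
\]
We have $\E\,\Delta(\ell)\le\delta/1000$, so $\Pr[2\Delta(\ell)>\delta/4]\le0.008$.
The new run therefore reaches correlation $\kappa-\delta/2$ with probability at
least $0.64$.

Finally, replace $\theta(\ell)$ by a uniform $\theta$ independent of the seed. By
property~1 of Lemma~\ref{lm:reg}, the success probability remains at least
$0.63$. This contradicts the choice of $n$.
\end{proof}

\section{Open problems}

Theorems~\ref{thm:main} and~\ref{thm:tight} settle the worst-case dependence of
agnostic learning on the approximate $\gamma_2$ norm at small constant accuracy.
They do not settle the joint dependence on the norm and on $\alpha$. In
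particular, we do not know whether $\alpha^{-3}$ can be replaced by $\alpha^{-2}$.
The classes in Theorem~\ref{thm:tight} are very large, and Lemma~\ref{lm:norm}
bounds only their approximate norm. Does the separation hold with $\log|\cC|$
polynomial in $N$, and what is the optimal exponent for the exact $\gamma_2$
norm? Finally, our learner searches over all $2^m$ scores. It would be
interesting to know whether a comparable sample bound is possible in polynomial
time when the factorization is given.

\appendix

\section{Reduction to finitely many messages}\label{ap:mrc}

\begin{proof}[Proof of Lemma~\ref{lm:mrc}]
For each user $i$, add to the seed independent draws
$o_1,\dots,o_m\sim\cM_i(x_0)$. On input $x$, the user sends an index $J\in[m]$
with probability proportional to $r_{o_J}(x)$. Changing $x$ changes the numerator
and the denominator of this probability by a factor at most $e^\eps$ each. So the
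new randomizer is $2\eps$-private for every seed. The server treats $o_J$ as the
original message.

For an event $S$, put $A=\frac1m\sum_jr_{o_j}(x)\mathbf 1[o_j\in S]$ and
$\bar r=\frac1m\sum_jr_{o_j}(x)$. Conditioned on the original seed,
$\Pr[o_J\in S]=\E[A/\bar r]$ and $\Pr[\cM_i(x)\in S]=\E A$. Since
$0\le A\le\bar r$, these differ by at most
$\E|1-\bar r|\le(e^\eps-1)/\sqrt m\le2/\sqrt m$. Summing over the $n$ users gives
$0.01$.
\end{proof}

\section{Lower bound for private coins}\label{ap:private}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
On $\cU=[N]^2$, let $c_{ij}$ be $+1$ on row $i$ and column $j$, and $-1$
elsewhere. Then $W=2(E_1+E_2-E_3)-\mathbf 1\mathbf 1^T$, where the matrices
$E_1,E_2,E_3$ test equality of rows, of columns, and of both. Each has norm $1$,
so $\gamma_2(W)\le7$.

\emph{A homogeneous subgrid.} Fix a private-coin $1$-LDP protocol with $n$ users.
View the likelihood ratio of user $p$ on the labeled point $x$ as a vector
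$r^p(x)\in L_2(\cM_p(x_0))$. Its norm is at most $e$. Let $s$ be large in terms
of $n$. Color each choice of rows $i<i'$ and columns $j<j'$ by the $n$ Gram
matrices of the eight labeled points in $\{i,i'\}\times\{j,j'\}\times\oo$, with
entries rounded down to multiples of $1/s$. The number of colors depends only on
$n$ and $s$. By the product Ramsey theorem \cite{GRS90}, if $N$ is large in terms
of $n$ and $s$, there are sets $I,J\subseteq[N]$ of size $s$ such that all
choices within $I\times J$ have the same color.

\emph{A random column is undetectable.} Suppose that the distributions
$(\lambda_j)_{j\in J}$ consist of a common part, plus a fixed measure on
$I\times\oo$ placed in column $j$. Let $\bar\lambda=\E_j\lambda_j$. We claim that
\begin{equation}\label{eq:hide}
d_{\mathrm{TV}}\big(\E_j\cT(\lambda_j^n),\ \cT(\bar\lambda^n)\big)=O_n(s^{-1/2}).
\end{equation}
Let $\zeta^p_j$ be the integral of $r^p$ against the measure placed in column
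$j$. By homogeneity, the products $\langle\zeta^p_j,\zeta^p_{j'}\rangle$ with
$j\ne j'$ differ from one another by at most $1/s$. The centered vectors
$D^p_j=\zeta^p_j-\E_{j'}\zeta^p_{j'}$ therefore have norm $O(1)$, and satisfy
$\langle D^p_j,D^p_{j'}\rangle=O(1/s)$ for $j\ne j'$. For every nonempty
$P\subseteq[n]$,
\[
\Big\|\E_j\bigotimes_{p\in P}D^p_j\Big\|^2
=\E_{j,j'}\prod_{p\in P}\langle D^p_j,D^p_{j'}\rangle=O_n(1/s).
\]
Since the coins are private, the messages under $\lambda_j$ have joint density
$\bigotimes_p(r^p(\bar\lambda)+D^p_j)$. Expand this product, average over $j$,
and bound the $L_1$ norm by the $L_2$ norm. This proves \eqref{eq:hide}. The same
statement holds with rows and columns exchanged.

\emph{Refutation.} Let $\lambda_j$ be an equal mixture of a uniform point of
$I\times\{j\}$ labeled $+1$ and a uniform point of $I\times J$ labeled $-1$. Then
$L_{\lambda_j}(c_{ij})\le1/s$, while $\bar\lambda$ has random labels. A refuter
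would make the distance in \eqref{eq:hide} at least $\frac12$, which is
impossible for large $s$.

\emph{Learning.} For $(i,j)\in I\times J$, let $\lambda_{ij}$ be the following
mixture. With probability $\frac29$ each, take a uniform point of $\{i\}\times J$
labeled $+1$, a uniform point of $I\times\{j\}$ labeled $+1$, or a uniform point
of $I\times J$ labeled $-1$. With probability $\frac39$, take $(i,j)$ labeled
$-1$. For a hypothesis $h$, let $X_i$ and $Y_j$ be the fractions of
$\{i\}\times J$ and of $I\times\{j\}$ on which $h=+1$. Assume $s\ge100$.

Under $\E_j\lambda_{ij}$, the loss of $h$ is $(4+X_i)/9$, and some concept has
$X_i=1/s$. A correct output therefore has $X_i\le0.09+1/s\le0.1$. Now run the
learner on $\lambda_{ij}$ for a uniform $(i,j)$. By \eqref{eq:hide},
$\Pr[X_i>0.1]\le\frac14+O_n(s^{-1/2})$. By symmetry, the same bound holds for
$\Pr[Y_j>0.1]$.

Under $\lambda_{ij}$, however, the loss of $h$ is at least $(4-2X_i-2Y_j)/9$, and
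the loss of $c_{ij}$ is at most $(3+4/s)/9$. A correct output therefore has
$X_i+Y_j\ge0.455-2/s>0.2$. So the learner succeeds with probability at most
$\frac12+O_n(s^{-1/2})$, which is less than $\frac34$ for large $s$.
\end{proof}

\end{document}
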